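# An Inverse Arrhenius Law for Learning the Schönberg Measure of Radial Basis Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khuzani, Ye, Napel and Xing learn the Schönberg measure of a radial kernel with reflected Langevin particles and derive the mean-field equation of their method. We ask which temperature makes this equation fast, and we answer the question when the target is itself a radial kernel in the model class. At inverse temperature $\beta$ and any time $t\ge\beta^4$, the excess risk is $O((\beta\log t)^{-2/3}+\beta^{-1+\eta})$ for each $\eta>0$. This holds for every data distribution of bounded support, every target measure and every initialization, and already with $N\ge\beta$ particles. The first term is sharp up to a constant, because the noise creates traps. Consequently, for $\varepsilon$ between $\beta^{-1+\eta}$ and a constant times $(\beta\log\beta)^{-2/3}$, the worst-case time to reach accuracy $\varepsilon$ is $\exp(\Theta(1/(\beta\varepsilon^{3/2})))$. In contrast to the Arrhenius law, this time decreases as the system is cooled. It becomes polynomial at temperature $\varepsilon^{3/2}$.

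## 1. Introduction

A radial kernel that is positive definite in every dimension is a mixture of Gaussian kernels [2]. Choosing the kernel therefore amounts to choosing a measure on the half-line, its Schönberg measure. Khuzani et al. [1] represent this measure by equally weighted particles and move them by projected Langevin steps. They derive a McKean–Vlasov equation with Robin boundary conditions for the limiting density, and they identify its steady state. They do not estimate how long the equation needs to produce a good kernel.

The usual picture is a trade-off. Low temperature makes the steady state accurate, but escaping a well takes time exponential in the inverse temperature. One should then work at the highest temperature that the required accuracy permits.

In this paper we show that this advice fails for the Schönberg problem with a realizable target. Here the wells that delay convergence are produced by the thermal spread of the particles, and they disappear on cooling. We determine the worst-case risk as a function of time and temperature, and we find the temperature at which the running time becomes polynomial. The proofs use the particular form of the model in [1]: the particles are one-dimensional, and the features $e^{-r\xi}$ form Chebyshev systems.

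### 1.1. Related works

Convergence of mean-field Langevin dynamics for convex risks was proved in [3, 4]. Nitanda, Wu and Suzuki [5] and Chizat [6] obtained exponential rates from logarithmic Sobolev inequalities. Extensions cover finitely many particles [7], bilevel dynamics [8] and local rates [9]. For general targets, the global rates in this approach deteriorate exponentially in $\beta$ times the oscillation of the potential, so they do not give a time polynomial in $1/\varepsilon$. Chizat [6, §5.2] remarked that a plateau in a low-temperature experiment on a kernel discrepancy might be a suboptimal metastable state. We construct such states for the discrepancy considered here.

A realizable risk is a squared maximum mean discrepancy, whose noiseless flow was studied in [10]. Chizat, Colombo, Colombo and Fernández-Real [11] prove global convergence for the Coulomb kernel, and local convergence for smoother Riesz kernels with positive regular targets. Lin and Rigollet [12] prove global convergence for spectrally nonnegative kernels with the uniform target. Our upper bound concerns an analytic kernel, allows singular targets, and places no condition on the initial law.

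The closest use of total positivity is by Logarajah, Knoblauch and Sharrock [13]. For the Gaussian kernel on the line and sufficiently many particles with trainable weights, they show that inaccurate stationary points are unstable. Thus the idea that zero counting excludes stable spurious configurations is not new. Their results give no convergence time, and the weights in [1] cannot be trained.

We also use the Hermite interpolation method of Markov and Krein [14]. Analyzing a slowly mixing process at a time of small Fisher information is an idea from [15, 16].

### 1.2. Paper Outline

- *The learning dynamics.* Section 2 recalls the risk and the dynamics of [1].
- *Theoretical results.* Section 3 states the upper and lower bounds.
- *The choice of temperature.* Section 4 converts them into bounds on the running time.

The proofs are in Appendices A and B.

## 2. Preliminaries and the Langevin Dynamics for Kernel Learning

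### 2.1. The alignment risk

Let $(\boldsymbol x,y)$ and $(\tilde{\boldsymbol x},\tilde y)$ be a random pair of labeled points with features in $\mathcal X$, and put $R=\|\boldsymbol x-\tilde{\boldsymbol x}\|_2^2$. The population risk of [1] is

$$
\frac1\gamma\,\mathbb E\Big(\gamma y\tilde y-\int e^{-\xi R}\,\mu(d\xi)\Big)^2,
$$

where $\mu$ is a probability measure on $[\xi_l,\xi_u]$. Replacing $y\tilde y$ by $\mathbb E[y\tilde y\mid R]$ changes this by a constant, as does discarding the event $R=0$.

Map $[\xi_l,\xi_u]$ affinely onto $[0,1]$ and put $r=(\xi_u-\xi_l)R$. Absorb the factor $e^{-\xi_lR}$ into the target and the law of $r$. Up to additive and multiplicative constants, the risk becomes

$$
E(\mu)=\tfrac12\|K_\mu-g\|^2,\qquad K_\mu=\int_0^1\varphi(\xi)\,\mu(d\xi),\qquad \varphi(\xi)(r)=e^{-r\xi}.
$$

The norm is that of $\mathcal H=L^2(\rho)$, where $\rho$ is a probability measure on $(0,\ell]$ and $\ell=(\xi_u-\xi_l)\operatorname{diam}(\mathcal X)^2$. This normalization rescales time and temperature by fixed factors.

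For $f\in\mathcal H$, define the potential

$$
J_f(\xi)=\langle f,\varphi(\xi)\rangle .
$$

It is entire, and $|J_f^{(j)}|\le\ell^j\|f\|$ on $[0,1]$. The first variation of $E$ at $\mu$ is $J_{K_\mu-g}$.

### 2.2. The reflected dynamics

As in the mean-field theorem of [1], we impose no Wasserstein constraint. The density $p_t$ of $\mu_t$ solves

$$
\partial_tp_t=\big(V_t'p_t+\beta^{-1}p_t'\big)',\qquad \big(V_t'p_t+\beta^{-1}p_t'\big)\big|_{\xi=0,1}=0,\qquad V_t=J_{K_{\mu_t}-g}.\tag{2.1}
$$

Equivalently [17], $\mu_t$ is the law of the reflected diffusion

$$
dX_t=-V_t'(X_t)\,dt+\sqrt{2/\beta}\,dB_t+dL^0_t-dL^1_t,\tag{2.2}
$$

where $L^0$ and $L^1$ increase only when $X_t=0$ and $X_t=1$, respectively. The *$N$-particle system* consists of $N$ copies of (2.2) with independent Brownian motions, in which $\mu_t$ is replaced by the empirical measure $\mu^N_t$.

Let $\operatorname{Ent}(p)=\int p\log p$, which is nonnegative on a unit cube, and let $F=E+\beta^{-1}\operatorname{Ent}$. We use the standard dissipation identity

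$$
\frac{d}{dt}F(\mu_t)=-\int\big|V_t'+\beta^{-1}(\log p_t)'\big|^2p_t,\qquad t>0.\tag{2.3}
$$

For $N$ particles with joint density $P_t$, the corresponding free energy is $\mathbb EE(\mu_t^N)+(\beta N)^{-1}\operatorname{Ent}(P_t)$. Its dissipation is

$$
\frac1N\sum_{i=1}^N\mathbb E\big|V_t'(X^i_t)+\beta^{-1}\partial_i\log P_t\big|^2.
$$

## 3. Main Results

### 3.1. Assumptions

The upper bound uses the first two assumptions below. The third describes the instances for the lower bound.

- **(A.1)** $\rho$ is a probability measure on $(0,\ell]$, with $\ell<\infty$.
- **(A.2)** There is a probability measure $\nu$ on $[0,1]$ with $\|g-K_\nu\|\le1/\beta$.
- **(A.3)** $\rho$ is not concentrated on three or fewer points, and $g=K_\nu$ with $\nu=\nu_0\delta_0+\nu_a\delta_a+\nu_1\delta_1$. Here $0<a<1$ and the three weights are positive.

We call the target *realizable* if $g=K_\nu$. For example, take $\gamma=1$ and let the labels be values of a centered random field, independent of the features, whose covariance has Schönberg measure $\nu$. The risk averaged over the field is then realizable.

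### 3.2. Global convergence at low temperature

**Theorem 3.1 (Upper Bound from Any Initialization).** *Assume (A.1) and (A.2), and let $0<\eta\le1/3$. There is a constant $C$, depending only on $\ell$ and $\eta$, such that for all $\beta\ge2$, all $t\ge\beta^4$ and every initial law,*

$$
E(\mu_t)\le C\Big[(\beta\log t)^{-2/3}+\beta^{-1+\eta}\Big].
$$

*The same bound holds for $\mathbb EE(\mu^N_t)$, for every $N\ge\beta$ and every initial configuration.*

The proof is given in Appendix A.1.

### 3.3. Traps created by the noise

**Theorem 3.2 (Matching Lower Bound).** *Assume (A.1) and (A.3). There are $c,\beta_0>0$, depending only on $\rho$ and $\nu$, with the following property. For all $\beta\ge\beta_0$ and $\beta\le t\le\exp(c\sqrt\beta)$, there is a bounded initial density for which the solution of (2.1) satisfies*

$$
E(\mu_s)\ge c\,(\beta\log t)^{-2/3}\qquad\text{for all }0\le s\le t .
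$$

The proof is given in Appendix A.2. For the instances in (A.3) and large $\beta$, the two theorems give

$$
\sup_{\mu_0}E(\mu_t)\asymp(\beta\log t)^{-2/3},\qquad \beta^4\le t\le\exp(\beta^{1/2-\eta}).
$$

We add three remarks.

First, the exponent has a heuristic explanation. Give the three atoms of $\nu$ masses that are wrong by order $\kappa$, so that the risk is of order $\kappa^2$. The middle cluster partly compensates by spreading to variance of order $\kappa$. Suppose that near this cluster the potential has the form $\kappa(\delta^2x^2-x^4)$. Thermal motion supplies the required variance when $1/(\beta\kappa\delta^2)\asymp\kappa$. The barrier divided by the temperature is then $\beta\kappa\delta^4\asymp1/(\beta\kappa^3)$. A hotter cluster needs a stiffer well to keep the same variance, and the interaction provides one.

Second, the trapped states are far from optimal. Spreading $\nu$ uniformly over cells of length $1/\lceil\beta\rceil$ shows that $\min F=O(\beta^{-1}\log\beta)$. The steady state minimizes $F$, so its risk is at most of this order.

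Third, we note the scope of the results. They concern continuous time, and we do not analyze the error of the discrete projected scheme. The initial density in Theorem 3.2 depends on $\beta$ and $t$. The constant in Theorem 3.1 does not involve the data dimension, but our bound on it is exponential in $\ell$. We do not claim that the exponent in $t\ge\beta^4$ is optimal.

## 4. Application to the Choice of Temperature

For a realizable target, define the worst-case time to accuracy $\varepsilon\in(0,1)$ by

$$
T(\varepsilon,\beta)=\inf\{t:\ E(\mu_s)\le\varepsilon\text{ for all }s\ge t\text{ and all }\mu_0\}.
$$

**Corollary 4.1 (Inverse Arrhenius Law).** *Assume (A.1) and $g=K_\nu$.*

1. *There is $C=C(\ell)$ such that $T(\varepsilon,\beta)\le\beta^4$ whenever $\beta\ge C\varepsilon^{-3/2}$.*
2. *Assume also (A.3), and let $0<\eta<1/3$. There are $c,C>0$ such that, for large $\beta$ and $\beta^{-1+\eta}\le\varepsilon\le c(\beta\log\beta)^{-2/3}$,*

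$$
\exp\Big(\frac{c}{\beta\varepsilon^{3/2}}\Big)\le T(\varepsilon,\beta)\le\exp\Big(\frac{C}{\beta\varepsilon^{3/2}}\Big).
$$

The proof is given in Appendix A.3.

Take $\beta=\varepsilon^{-\alpha}$ with $\alpha>1$ and $\varepsilon$ small, so that the steady state is accurate enough. If $\alpha<3/2$, the instances in (A.3) have $\log T\asymp\varepsilon^{\alpha-3/2}$. If $\alpha>3/2$, then $T$ is polynomial in $1/\varepsilon$ for every realizable instance. At $\beta=C\varepsilon^{-3/2}$, Theorem 3.1 shows that $O(\varepsilon^{-3/2})$ particles reach expected risk $\varepsilon$ in time $O(\varepsilon^{-6})$.

## 5. Conclusions

For realizable targets, the continuous-time dynamics of [1] learns the kernel in polynomial time from every initialization, without trainable weights or annealing. To guarantee this, the temperature must be about $\varepsilon^{3/2}$, well below the value of about $\varepsilon$ suggested by the steady state. Between these two scales the worst-case time is stretched exponential, with an exponent proportional to the temperature.

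## Appendix A. Proof of Main Results

**Notations.** The positive constants $c,C$ may change from line to line. In the upper bound they depend only on $\ell$ and a fixed integer $k\ge6$. In the lower bound they depend only on $\rho$ and $\nu$. Zeros are counted with multiplicity.

Let $D=\prod_{j=1}^n(\partial+s_j)$ with real $s_j$. Rolle's theorem gives two facts.

- If $Dw$ has no zero on an interval, then $w$ has at most $n$ zeros there.
- A nonzero element of $\ker D$ has at most $n-1$ real zeros. Hence Hermite interpolation from $\ker D$ at $n$ nodes is uniquely solvable.

### A.1. Proof of Theorem 3.1

Suppose $J_f$ is not constant. Let $a_i$ be its local minimizers on $[0,1]$, including any at the endpoints. Let $b_j$ be its local maximizers in the open interval $(0,1)$. Define

$$
\Gamma_f(\xi)=\frac{\prod_i(\xi-a_i)}{\prod_j(\xi-b_j)},\qquad W_f=J_f'\,\Gamma_f .
$$

The numerator has one more factor than the denominator. In $(0,1)$, the functions $\Gamma_f$ and $J_f'$ change sign at the same points, and they have the same sign near $1$. Since $J'_f(b_j)=0$, the function $W_f$ extends to a continuous nonnegative function on $[0,1]$. If $J_f$ is constant, set $W_f=0$.

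The proof rests on two propositions. The first bounds the risk by the average of $W_f$.

**Proposition A.1 (Comparison Inequality).** *Let $\mu,\nu$ be probability measures on $[0,1]$, and let $f=K_\mu-K_\nu$. Then*

$$
\|f\|^2\le e^{3\ell}\int W_f\,d\mu .
$$

The second shows that this average is small whenever the probability flux is small.

**Proposition A.2 (Densities of Small Flux).** *Let $\beta\ge2$, $h>0$ and $\|\bar f\|\le1$. Let $V\in C^1[0,1]$ satisfy $\|V'-J_{\bar f}'\|_\infty\le2\ell/\beta$. Let $p$ be an absolutely continuous probability density on $[0,1]$, and put $\Phi=\int|V'p+\beta^{-1}p'|$. There is a Borel function $\Omega$ such that $W_f\le\Omega$ whenever $\|f-\bar f\|\le1/\beta$, and*

$$
\int\Omega\,p\le C\left[\Big(\frac{\|\bar f\|+\beta^{-1}}{\beta h}\Big)^{1/2}+\beta^{-1+2/k}+\beta(\log\beta)\,e^{kh}\,\Phi\right].
$$

They are proved in Appendices A.4 and A.5. Fix $k\ge2/\eta$. We treat the $N$-particle system and denote its free energy by $F_s$.

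*Step 1: a time of small flux.* The drift is bounded by $2\ell$. By Girsanov's theorem, the law at time $1/\beta$ has relative entropy at most $N\ell^2$ with respect to the driftless reflected process with the same initial law. The density of the latter is at most $(C\beta)^N$. Hence $F_{1/\beta}\le C$. Since $F_t\ge0$, there is a time $s\in[1/\beta,t]$ at which the dissipation is at most $C/t$.

*Step 2: the risk at time $s$.* Put $f=K_{\mu_s^N}-K_\nu$. Fix $i$ and condition on all particles except the $i$-th. Introduce the following objects.

- $p_i$ is the conditional density of particle $i$.
- $V^i(\xi)$ is the value of $NE(\mu^N)$ when particle $i$ is placed at $\xi$.
- $\bar f_i$ is the value of $f$ when particle $i$ is placed at $0$.

The drift of particle $i$ is $-(V^i)'$. We have $\|\bar f_i\|\le1$ and $\|f-\bar f_i\|\le1/N\le1/\beta$. With (A.2), this gives $\|(V^i)'-J'_{\bar f_i}\|_\infty\le2\ell/\beta$. By the Cauchy–Schwarz inequality, the fluxes $\Phi_i$ of the pairs $(V^i,p_i)$ satisfy $N^{-1}\sum_i\mathbb E\Phi_i\le Ct^{-1/2}$.

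Apply Proposition A.1 to $\mu^N_s$, and then apply Proposition A.2 conditionally to each particle. With $Q=\mathbb E\|f\|^2$, Jensen's inequality yields

$$
Q\le C\left[\Big(\frac{Q^{1/2}+\beta^{-1}}{\beta h}\Big)^{1/2}+\beta^{-1+\eta}+\beta(\log\beta)e^{kh}t^{-1/2}\right].
$$

Choose $h=(\log t)/(20k)$. Since $\beta\le t^{1/4}$, the last term divided by $(\beta\log t)^{-2/3}$ is at most $t^{-1/30}(\log t)^{5/3}$, which is bounded. Young's inequality gives $CQ^{1/4}(\beta h)^{-1/2}\le Q/2+C'(\beta h)^{-2/3}$. Therefore

$$
Q\le C\big[(\beta\log t)^{-2/3}+\beta^{-1+\eta}\big].
$$

*Step 3: from time $s$ to time $t$.* We have

$$
\|p_i\|_\infty\le1+\int|p_i'|\le1+\beta(\Phi_i+2\ell).
$$

Tensorization of entropy and Jensen's inequality give $\operatorname{Ent}(P_s)\le\sum_i\mathbb E\operatorname{Ent}(p_i)\le CN\log\beta$. Consequently

$$
\mathbb EE(\mu_t^N)\le F_t\le F_s\le Q+\beta^{-2}+C\beta^{-1}\log\beta ,
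$$

which proves the particle bound.

For (2.1), the same three steps apply without conditioning, with $p=p_s$, $V=V_s$ and $\bar f=f=K_{\mu_s}-K_\nu$. ∎

### A.2. Proof of Theorem 3.2

For $h\ge1$, define

$$
\kappa=(\beta h)^{-1/3},\qquad\delta^2=h\kappa,\qquad\text{so that}\qquad\beta\kappa^2\delta^2=1,\qquad\beta\kappa\delta^4=h.\tag{A.1}
$$

Note that $\delta^3=h/\sqrt\beta$. The trap is described by the next proposition, which is proved in Appendix A.6.

**Proposition A.3 (A Self-Consistent Trap).** *Assume (A.1) and (A.3). There are $h_0,\delta_0,c_1>0$ such that the following holds if $h\ge h_0$ and $\delta\le\delta_0$. There is a probability density $\pi$ supported on disjoint intervals*

$$
A_0=[0,a/2],\qquad A_*=[z-c_1\delta,\,z+c_1\delta],\qquad A_1=[(1+a)/2,\,1],
$$

*for which $V=J_{K_\pi-K_\nu}$ has these properties.*

1. *On each interval, $\pi$ is proportional to $e^{-\beta V}$ and has mass at least $c$.*
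2. *$c\kappa\le\|K_\pi-K_\nu\|\le C\kappa$.*
3. *$V'\ge c\kappa$ on $A_0$, and $V'\le-c\kappa$ on $A_1$.*
4. *$V'(z)=0$, and $\frac12\kappa\delta^2\le V''\le\frac32\kappa\delta^2$ on $A_*$.*

Start (2.2) from $\pi$. Let $\tau$ be the first time at which $X$ reaches an endpoint of its initial interval other than $0$ or $1$. Put $q(s)=\mathbb P(\tau\le s)$.

*Step 1: the potential moves little until mass escapes.* On $A_i$, the function $V+\beta^{-1}\log\pi$ equals a constant $\lambda_i$. We have $|\lambda_i|\le C$, because $V$ is bounded and $|A_i|\ge c\beta^{-1/6}$. Expanding the square in $E$ and using (2.3), we get

$$
0\ge F(\mu_s)-F(\pi)=\tfrac12\|K_{\mu_s}-K_\pi\|^2+\int\big(V+\beta^{-1}\log p_s\big)p_s-\sum_i\lambda_i\pi(A_i).
$$

Since $p\log(p/\pi)\ge p-\pi$, the part of the integral over $A_i$ is at least

$$
\lambda_i\mu_s(A_i)+\beta^{-1}\big(\mu_s(A_i)-\pi(A_i)\big).
$$

Also $|\mu_s(A_i)-\pi(A_i)|\le q(s)$. The rest of $[0,1]$ has mass $m\le q(s)$. By Jensen's inequality, it contributes at least $-Cm+\beta^{-1}m\log m\ge-C\sqrt m$. Hence

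$$
\|K_{\mu_s}-K_\pi\|\le C\,q(s)^{1/4}.\tag{A.2}
$$

*Step 2: little mass escapes until the potential moves.* Let $s_1$ be the first time at which $\|K_{\mu_s}-K_\pi\|=1/\beta$, with $s_1=\infty$ if there is none. For $s\le s_1$ we have $|V_s'-V'|\le\ell/\beta$.

On $A_i$, put $G=\exp\big(\frac\beta2(V-\min_{A_i}V)\big)$. Then

$$
\beta^{-1}G''-V_s'G'\le G\Big[\frac{V''}2-\frac{\beta V'^2}8+\frac{\ell^2}{2\beta}\Big].\tag{A.3}
$$

On $A_0\cup A_1$ the bracket is at most $C-c\beta\kappa^2=C-c\delta^{-2}$. This is negative after decreasing $\delta_0$.

On $A_*$, write $\xi=z+\sqrt\kappa\,y$. By (A.1) and $\kappa\delta^2\ge1/\beta$, the bracket is at most $\kappa\delta^2(C-y^2/32)$. Moreover $e^{y^2/8}\le G\le e^{3y^2/8}$. So the right side of (A.3) is at most $C$ on all three intervals.

Properties 1–4 give $\mathbb EG(X_0)\le C$. They also give $G(X_\tau)\ge e^{ch}$, because $y^2=c_1^2h$ at the ends of $A_*$ and $\beta\kappa\ge h$. At $0$ and $1$ we have $|G'|\le C\beta$. Itô's formula for $(X-\frac12)^2$ shows that $\mathbb E(L^0_s+L^1_s)\le C(1+s)$. Applying Itô's formula to $G(X_{s\wedge\tau})$ now yields

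$$
q(s)\le C\beta(1+s)e^{-ch},\qquad s\le s_1.\tag{A.4}
$$

*Step 3: conclusion.* Take $h=C_0\log t$ with $C_0$ large. The conditions $h\ge h_0$ and $\delta\le\delta_0$ hold when $\beta$ is large and $\beta\le t\le e^{c\sqrt\beta}$.

By (A.4), $q(s)\le C\beta^{-6}$ for $s\le\min(s_1,t)$. By (A.2), $\|K_{\mu_s}-K_\pi\|\le C\beta^{-3/2}<1/\beta$ for these times. Continuity in $s$ forces $s_1>t$. Since $\kappa\ge c\beta^{-1/2}$, we conclude that

$$
\|K_{\mu_s}-K_\nu\|\ge c\kappa-\beta^{-1}\ge c\kappa/2,\qquad s\le t.
$$

This proves the theorem. ∎

### A.3. Proof of Corollary 4.1

Part 1 is Theorem 3.1 with $\eta=1/3$.

In part 2, the quantity $L=1/(\beta\varepsilon^{3/2})$ lies between $c^{-3/2}\log\beta$ and $\beta^{1/2-3\eta/2}$. For the upper bound, apply Theorem 3.1 with $\eta/2$ in place of $\eta$, at all times $t\ge e^{CL}$. For the lower bound, take $t=e^{c'L}$, with $c'$ so small that the bound in Theorem 3.2 exceeds $\varepsilon$. This $t$ is admissible there if $c$ is small and $\beta$ is large. ∎

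### A.4. Proof of Proposition A.1

We need a remainder estimate whose constants do not depend on the number of nodes. It is proved in Appendix B.1.

**Lemma A.4 (Exponential Interpolation Remainder).** *Let $s_1,\dots,s_n\in[0,\ell]$ and $z_1,\dots,z_n\in[0,1]$. Let $\omega$ be a positive measure on $[0,\ell]$ with finite mass $|\omega|$. Suppose $w$ vanishes at the $z_j$, with multiplicities, and*

$$
\prod_{j=1}^n(\partial+s_j)\,w(\xi)=\int e^{-r\xi}\,\omega(dr).
$$

*Then on $[0,1]$,*

$$
w(\xi)=\vartheta(\xi)\,\frac{|\omega|}{n!}\prod_{j=1}^n(\xi-z_j),\qquad e^{-2\ell}\le\vartheta\le e^{\ell}.
$$

Assume $f\ne0$ in $\mathcal H$. Since $\int J_f\,d(\mu-\nu)=\|f\|^2$, the function $v=J_f'$ is not identically zero.

Let $r_1,\dots,r_n$ be the points of $(0,\ell)$ at which the entire function $f(r)=\int e^{-r\xi}\,d(\mu-\nu)$ changes sign. Put $D=\prod_j(\partial+r_j)$. The measure $\mu-\nu$ annihilates

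$$
\ker\partial D=\operatorname{span}\{1,e^{-r_1\xi},\dots,e^{-r_n\xi}\}.
$$

Moreover,

$$
Dv(\xi)=-\int rf(r)\prod_j(r_j-r)\,e^{-r\xi}\,\rho(dr)=\varsigma\int e^{-r\xi}\,\omega(dr),
$$

for a sign $\varsigma$ and a nonzero positive measure $\omega$.

*Step 1: reduction to functions with $n$ zeros.* Consider the closed convex set

$$
\mathcal S=\{w\in v+\ker D:\ wv\ge0\text{ on }[0,1]\}.
$$

It contains $v$ and contains no line. A finite-dimensional closed convex set without lines is the sum of its recession cone and the convex hull of its extreme points [18, Thm. 18.5]. Hence $v=\sum_i\lambda_iw_i+v_0$, where the sum is a convex combination of extreme points and $v_0v\ge0$. It follows that

$$
\sum_i\lambda_iw_i\Gamma_f\le v\Gamma_f=W_f\qquad\text{on }[0,1].\tag{A.5}
$$

Every $w\in\mathcal S$ vanishes at the poles of $\Gamma_f$, so these products are continuous.

An extreme point $w$ has exactly $n$ zeros in $[0,1]$. It has at most $n$, because $Dw=Dv$ never vanishes. If it had fewer, some nonzero $u\in\ker D$ would vanish at all of them, with multiplicities. Then $u/w$ would be bounded on $[0,1]$, and $w\pm\epsilon u$ would lie in $\mathcal S$ for small $\epsilon$. This contradicts extremality.

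*Step 2: a nonnegative interpolation remainder.* Fix an extreme point $w$ with zeros $z_1,\dots,z_n$, and put $P=\varsigma\prod_j(\xi-z_j)$. Lemma A.4 gives $w=\vartheta|\omega|P/n!$. So $P\Gamma_f$ is a polynomial that is nonnegative on $[0,1]$. It has degree $n+1$ and leading coefficient $\varsigma$, and all its zeros lie in $[0,1]$.

Let $Q_w$ be the element of $J_f+\ker\partial D$ that vanishes at these $n+1$ zeros. Since $\partial DQ_w=Dv$, Lemma A.4 gives $Q_w=\tilde\vartheta|\omega|P\Gamma_f/(n+1)!$. Therefore $0\le Q_w\le e^{3\ell}w\Gamma_f$, and

$$
\|f\|^2=\int J_f\,d(\mu-\nu)=\int Q_w\,d(\mu-\nu)\le e^{3\ell}\int w\Gamma_f\,d\mu .
$$

Average this over the $w_i$ and use (A.5). ∎

### A.5. Proof of Proposition A.2

#### A.5.1. Lifting to the circle

The substitution $\xi=\sin^2(\theta/2)$, with $\theta\in\mathbb R/2\pi\mathbb Z$, removes the boundary. It maps $\lambda(d\theta)=\frac14|\sin\theta|\,d\theta$ to Lebesgue measure. The arc $I(\theta,d)$ with center $\theta$ and radius $d\le\pi$ has $\lambda$-measure comparable to $d(d+|\sin\theta|)$. Thus $\lambda$ is a doubling measure.

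For a nonconstant analytic function $U$ on the circle, define the continuous function

$$
W[U](\theta)=|U'(\theta)|\,\frac{\prod_{\alpha\text{ local min}}|\sin\frac{\theta-\alpha}2|}{\prod_{\alpha\text{ local max}}|\sin\frac{\theta-\alpha}2|}.
$$

If $U_f(\theta)=J_f(\sin^2(\theta/2))$, then $W[U_f](\theta)=W_f(\xi)$. To see this, note that $|U_f'|=|J_f'|\sqrt{\xi(1-\xi)}$. A pair of extrema $\pm\alpha$ contributes $|\xi-\sin^2(\alpha/2)|^{\pm1}$. The extrema at $0$ and $\pi$ contribute $\xi^{\pm1/2}$ and $(1-\xi)^{\pm1/2}$.

Choose $C_1\ge1$ such that $\|U_f^{(j)}\|_\infty\le C_1\|f\|$ for all $f$ and $1\le j\le k$. From now on, set

$$
U=U_{\bar f},\qquad u_0=4C_1/\beta,\qquad M=C_1\|\bar f\|+u_0,\qquad H=h/\beta .
$$

#### A.5.2. Classification of scales

Fix $\theta$. Put $a_j=U^{(j)}(\theta)/j!$ for $1\le j<k$, and put $a_k=M$. For $x>0$ define

$$
m(x)=m_\theta(x)=\max_{1\le j\le k}|a_j|x^j,
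$$

and let $j(x)$ be a maximizing index. Then $m(1)=M$, and $d\log m=j(x)\,dx/x$.

Call a scale $x\in(0,1)$ *regular* if one term in the maximum exceeds $2^{k+1}k^2$ times each of the others. Two nonzero monomials of different degrees are comparable only on a set of bounded $dx/x$-measure. So the irregular scales have $dx/x$-measure at most $C$.

At a regular scale with $j=j(x)<k$, Taylor's formula gives

$$
\frac{U(\theta+y)-U(\theta)}{a_jy^j}\in\Big[\frac12,\frac32\Big],\qquad\frac{U'(\theta+y)}{ja_jy^{j-1}}\in\Big[\frac12,\frac32\Big],\qquad \frac x2\le|y|\le x.\tag{A.6}
$$

Call such a scale *rising* if $j$ is even and $a_j>0$, and *falling* otherwise. Call a falling scale an *exit* if $m(x)<H$ or $j(x)\le2$.

At an exit $x$, there is a choice of sign for which

$$
\begin{aligned}
U(\theta\pm y)&\le U(\theta)-2^{-k-1}m(x) &&\text{for }x/2\le y\le x,\\
U(\theta\pm y)&\le U(\theta)+kH &&\text{for }0\le y\le x.
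\end{aligned}\tag{A.7}
$$

The first line follows from (A.6). If $m(x)<H$, the second follows from Taylor's formula. If $j(x)\le2$, choose the side on which the linear term is nonpositive. On that side the term of degree $j(x)$ is negative, and it dominates the sum of the higher terms on all of $(0,x]$. Hence $U(\theta\pm y)\le U(\theta)$.

The next lemma says that $W$ is small at points with no deep exit. It is proved in Appendix B.2.

**Lemma A.5 (Points without Deep Exits).** *Let $H>0$ and $0<u\le M$. Suppose $m_\theta(x)\le u$ at every exit $x$ of $\theta$. Let $\hat U$ be a nonconstant analytic function on the circle with $\|(\hat U-U)^{(j)}\|_\infty<u/2$ for $1\le j\le k$. Then*

$$
W[\hat U](\theta)\le Cu\big[(M/H)^{1/2}+(M/u)^{2/k}\big].
$$

Let $u(\theta)$ be the supremum of $u_0$ and the values of $m_\theta$ at all exits of $\theta$. This function is even and lower semicontinuous, and it takes values in $[u_0,M]$.

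Apply Lemma A.5 to $\hat U=U_f$, first with $u=u(\theta)$ and then with $u=H=M$. For $\|f-\bar f\|\le1/\beta$ we obtain

$$
W_f\le\Omega:=C\min\{M,\ \Lambda u(\theta)\},\qquad\Lambda=(M/H)^{1/2}+\beta^{2/k}.\tag{A.8}
$$

#### A.5.3. The mass of points with deep exits

Write $\bar p(\theta)=p(\sin^2(\theta/2))$. For $u\ge u_0$, put $S_u=\{\theta:u<u(\theta)\le2u\}$. We claim that

$$
\int_{S_u}\bar p\,d\lambda\le Ce^{-c\beta u}+C\beta e^{kh}\Phi.\tag{A.9}
$$

Integrating $(e^{\beta V}p)'=\beta e^{\beta V}(V'p+\beta^{-1}p')$ between $\xi$ and $\xi'$ gives

$$
p(\xi)\le e^{\beta(V(\xi')-V(\xi))}p(\xi')+\beta\Phi\exp\Big(\beta\max_{[\xi,\xi']}\big(V-V(\xi)\big)\Big).
$$

We may replace $V$ by $J_{\bar f}$ in the exponents at the cost of a factor $e^{2\ell}$.

For every $\theta$, define $d_\theta$ by $m_\theta(d_\theta)=2u$, and put $I_\theta=I(\theta,d_\theta)$. A point $\theta\in S_u$ has an exit $x$ with $u<m_\theta(x)\le2u$, and then $x\le d_\theta\le2x$. Average the last inequality with respect to $\lambda$ over the arc in the first line of (A.7). By doubling,

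$$
\bar p(\theta)\le\frac{Ce^{-c\beta u}}{\lambda(I_\theta)}\int_{I_\theta}\bar p\,d\lambda+C\beta e^{kh}\Phi,\qquad\theta\in S_u.\tag{A.10}
$$

If $\theta'\in I_\theta$, Taylor's formula at $\theta$ and at $\theta'$ gives $m_{\theta'}(d_\theta)\asymp m_\theta(d_\theta)$. Since $m(bx)\ge b\,m(x)$ for $b\ge1$, it follows that $d_{\theta'}\asymp d_\theta$.

Now fix $\theta'$. Every $\theta$ with $\theta'\in I_\theta$ lies in $I(\theta',Cd_{\theta'})$, and $\lambda(I_\theta)$ is comparable to the measure of this arc. Hence

$$
\int\frac{\mathbf 1\{\theta'\in I_\theta\}}{\lambda(I_\theta)}\,\lambda(d\theta)\le C.
$$

Integrating (A.10) and using Fubini's theorem proves (A.9).

#### A.5.4. Combining the bounds

Sum over the levels $u=2^iu_0<M$, of which there are at most $C\log\beta$. By (A.8) and (A.9),

$$
\int\Omega\,p\le C\Lambda u_0+C\sum_u\big(\Lambda ue^{-c\beta u}+M\beta e^{kh}\Phi\big)\le\frac{C\Lambda}\beta+C\beta(\log\beta)e^{kh}\Phi .
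$$

Since $\Lambda/\beta=(M/(\beta h))^{1/2}+\beta^{-1+2/k}$, this is the asserted bound. ∎

### A.6. Proof of Proposition A.3

For $\boldsymbol b=(\alpha_0,\alpha_1,b)\in\mathbb R^3$ and $v\in\mathbb R$, put

$$
\psi_{\boldsymbol b,v}=\alpha_0\big(\varphi(0)-\varphi(a)\big)+\alpha_1\big(\varphi(1)-\varphi(a)\big)+b\varphi'(a)+v\varphi''(a).
$$

These parameters describe changes in the masses of the atoms of $\nu$, and in the position and variance of the middle atom. The next lemma is proved in Appendix B.3.

**Lemma A.6 (A Degenerate Peak).** *The linear map $\boldsymbol b\mapsto(J_\psi',J_\psi'',J_\psi''')(a)$, with $\psi=\psi_{\boldsymbol b,0}$, is invertible. For $v>0$, let $\psi_*=\psi_{\boldsymbol b_*,v}$ be the unique element for which these three derivatives vanish. Then $J'_{\psi_*}>0$ on $[0,a)$ and $J'_{\psi_*}<0$ on $(a,1]$.*

*Step 1: shaping the potential.* Take $v=\nu_a/2$. For $\chi\in\mathcal H$, put $\psi=\psi_{\boldsymbol b,v}+\chi$ and $z=a+\kappa b/\nu_a$. Consider the equations

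$$
J_\psi'(z)=0,\qquad J_\psi''(z)=\delta^2,\qquad J_\psi'''(z)=0 .
$$

Regard $\kappa,\delta,\chi$ as independent parameters. By Lemma A.6 and the implicit function theorem, there is a continuous solution $\boldsymbol b(\kappa,\delta,\chi)$ near $\boldsymbol b_*$, defined when $|\kappa|,|\delta|,\|\chi\|\le\epsilon_0$.

If $\epsilon_0$ is small, then $c\le\|\psi\|\le C$, $J'_\psi\ge c$ on $A_0$, and $J'_\psi\le-c$ on $A_1$. Moreover $|J''_\psi(\xi)-\delta^2|\le C(\xi-z)^2$. This is at most $\delta^2/2$ on $A_*$ if $c_1$ is small.

Now fix $\kappa$ and $\delta$ as in (A.1), and note that $\kappa\le\delta^2$. Let $\pi_i$ be the probability density on $A_i$ proportional to $\exp(-\beta\kappa J_\psi)$. Define

$$
\pi=(\nu_0+\kappa\alpha_0)\pi_0+(\nu_a-\kappa\alpha_0-\kappa\alpha_1)\pi_*+(\nu_1+\kappa\alpha_1)\pi_1 .
$$

All four properties follow if we can choose $\chi$ so that $K_\pi-K_\nu=\kappa\psi$.

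*Step 2: the moments of $\pi$.* Under $\pi_0$, the mean distance to $0$ is $O(1/(\beta\kappa))=O(\kappa\delta^2)$. The same holds for the distance to $1$ under $\pi_1$.

Under $\pi_*$, the variable $y=(\xi-z)/\sqrt\kappa$ has density proportional to $e^{-\Psi}$ on $|y|\le c_1\sqrt h$. By (A.1),

$$
\Psi(y)=\frac{y^2}2+\frac{J^{(4)}_\psi(z)}{24h}\,y^4+O\Big(\frac{\sqrt\kappa\,|y|^5}h\Big),\qquad\Psi(y)\ge\frac{y^2}4 .
$$

Comparing $\Psi(y)$ with $\Psi(-y)$ gives $\mathbb Ey=O(\sqrt\kappa/h)$. Comparing it with $y^2/2$ gives $\mathbb Ey^2=1+O(1/h)$ and $\mathbb E|y|^3=O(1)$. Taylor's formula in $\mathcal H$ yields

$$
K_{\pi_*}=\varphi(a)+\frac{\kappa b}{\nu_a}\varphi'(a)+\frac\kappa2\varphi''(a)+O\big(\kappa/h+\kappa^{3/2}\big).
$$

Therefore, uniformly in $\|\chi\|\le\epsilon_0$,

$$
\mathcal T(\chi):=\kappa^{-1}(K_\pi-K_\nu)-\psi_{\boldsymbol b,v}=O(\delta+1/h).
$$

*Step 3: self-consistency.* If $\delta_0$ is small and $h_0$ is large, $\mathcal T$ maps the closed ball of radius $\epsilon_0$ continuously into itself. Its range is relatively compact, because the set of all $K_\mu$ is compact in $\mathcal H$ and $\boldsymbol b$ is bounded. Schauder's theorem gives a fixed point $\chi=\mathcal T(\chi)$. This is the identity $K_\pi-K_\nu=\kappa\psi$. ∎

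## Appendix B. Proofs of Auxiliary Results

### B.1. Proof of Lemma A.4

The case $n=0$ is immediate. For $n\ge1$ we use the Harish-Chandra–Itzykson–Zuber formula [19]:

$$
Z_n(s;z):=\int_{\mathrm U(n)}e^{-\operatorname{tr}(\operatorname{diag}(s)\,O\operatorname{diag}(z)\,O^*)}\,dO=\Big(\prod_{i=1}^{n-1}i!\Big)\frac{\det(e^{-s_iz_j})}{\prod_{i<j}(s_i-s_j)(z_j-z_i)}.
$$

Here $dO$ is the Haar probability measure on the unitary group. Define

$$
w_r(\xi)=\frac{Z_{n+1}(s,r;z,\xi)}{Z_n(s;z)}\cdot\frac{\prod_j(\xi-z_j)}{n!}.
$$

For distinct parameters, the determinant formula shows that $w_r\prod_j(s_j-r)$ equals $e^{-r\xi}$ minus a linear combination of the $e^{-s_j\xi}$. Hence $\prod_j(\partial+s_j)w_r=e^{-r\xi}$. This extends to all real parameters by continuity. Uniqueness of Hermite interpolation then gives $w=\int w_r\,\omega(dr)$.

It remains to bound the ratio $Z_{n+1}/Z_n$. Let $Y=O\operatorname{diag}(z,\xi)O^*$, with $O$ Haar distributed on $\mathrm U(n+1)$. Let $\zeta$ be the spectrum of the leading $n\times n$ block of $Y$. The law of $Y$ is invariant under conjugation by $\mathrm U(n)$, which fixes its last diagonal entry. Therefore

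$$
Z_{n+1}(s,r;z,\xi)=\mathbb E\big[e^{-rY_{n+1,n+1}}Z_n(s;\zeta)\big].
$$

Both $\zeta$ and $z$ interlace the $n+1$ points $(z,\xi)$, which lie in $[0,1]$. In increasing order they thus satisfy $\sum_j|\zeta_j-z_j|\le1$. The integral defining $Z_n$ then gives $e^{-\ell}\le Z_n(s;\zeta)/Z_n(s;z)\le e^\ell$. Since $0\le Y_{n+1,n+1}\le1$, the ratio $Z_{n+1}/Z_n$ lies in $[e^{-2\ell},e^\ell]$. ∎

### B.2. Proof of Lemma A.5

Small translates of $\hat U$ satisfy the same hypotheses, and $W[\hat U]$ is continuous. So we may assume $\hat U'(\theta)\ne0$. We may also replace $H$ by $\max(H,u)$, since this preserves the hypothesis and strengthens the conclusion.

Define

$$
\sigma(x)=\tfrac12\big[\operatorname{sgn}\hat U'(\theta+x)-\operatorname{sgn}\hat U'(\theta-x)\big].
$$

This function vanishes near $0$. It jumps by $+1$ for each local minimum at distance $x$ from $\theta$, and by $-1$ for each local maximum. Integration by parts against $\log\sin(x/2)$ gives

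$$
W[\hat U](\theta)=|\hat U'(\theta)|\exp\Big(-\int_0^\pi\frac{\sigma(x)}2\cot\frac x2\,dx\Big)\le C|\hat U'(\theta)|\exp\Big(-\int_0^1\sigma(x)\frac{dx}x\Big).
$$

Since $|\sigma|\le1$, irregular scales change each estimate below by at most a constant factor. Define $x_u$ and $x_H$ by $m(x_u)=u$ and $m(x_H)=H$. Then $x_u\le\min(1,x_H)$.

*Scales below $x_u$.* Form $\hat m$ and $\hat\jmath$ from $\hat U$ as in Appendix A.5.2, with $M+u$ in place of $M$. Then $\hat m(x_u)\le2u$. At regular scales of $\hat U$ we have $-\sigma\le\hat\jmath-1$, because $\sigma=0$ when $\hat\jmath=1$. Also

$$
\frac{\hat m(x_u)}{x_u}=|\hat U'(\theta)|\exp\int_0^{x_u}(\hat\jmath-1)\frac{dx}x .
$$

Therefore

$$
W[\hat U](\theta)\le\frac{Cu}{x_u}\exp\Big(-\int_{x_u}^1\sigma(x)\frac{dx}x\Big).\tag{B.1}
$$

*Scales above $x_u$.* Let $x>x_u$ be a regular scale of $U$ with $j(x)<k$. By (A.6), $|U'(\theta\pm x)|\ge u/2$, so $\hat U'$ and $U'$ have the same signs at these two points. Thus $\sigma(x)=1$ if $x$ is rising, and $\sigma(x)=0$ if $j(x)$ is odd. By hypothesis, no such scale is an exit.

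Let $x_1\in[x_u,1]$ be the first scale in this interval at which $m(x)=Mx^k$. Then $x_1\ge(u/M)^{1/k}$.

*Case 1: $x_1\le x_H$.* Every regular scale in $(x_u,x_1)$ is rising. On $(x_1,1)$ we use $-\sigma\le1$. Then (B.1) gives

$$
W[\hat U](\theta)\le\frac{Cu}{x_u}\cdot\frac{x_u}{x_1}\cdot\frac1{x_1}\le Cu\,(M/u)^{2/k}.
$$

*Case 2: $x_H<x_1$.* Every regular scale in $(x_u,x_H)$ is rising. A regular scale in $(x_H,1)$ is rising, or has $j=3$, or has $j\ge4$. In each case $-\sigma\le j/2-1$. Since

$$
\exp\int_{x_H}^1\Big(\frac{j(x)}2-1\Big)\frac{dx}x=x_H\,(M/H)^{1/2},
$$

inequality (B.1) gives $W[\hat U](\theta)\le Cu\,(M/H)^{1/2}$. ∎

### B.3. Proof of Lemma A.6

Let $(\boldsymbol b,v)\ne0$, put $\psi=\psi_{\boldsymbol b,v}$, and suppose that $J_\psi',J_\psi'',J_\psi'''$ vanish at $a$. As a function of $r$,

$$
e^{ar}\psi(r)=\alpha_0e^{ar}+\alpha_1e^{-(1-a)r}-\alpha_0-\alpha_1-br+vr^2.\tag{B.2}
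$$

This function has at most four real zeros, and at most three if $v=0$. One zero is $r=0$. By (A.3), $\psi$ is therefore nonzero in $\mathcal H$.

Let $r_1,\dots,r_n$ be the sign changes of $\psi$ in $(0,\infty)$, so that $n\le3$. Put $D=\prod_j(\partial+r_j)$. The function

$$
DJ_\psi'(\xi)=-\int r\psi(r)\prod_j(r_j-r)\,e^{-r\xi}\,\rho(dr)\tag{B.3}
$$

never vanishes. If $n\le2$, the three conditions at $a$ would give $DJ_\psi'(a)=0$. Hence $n=3$, which forces $v\ne0$. This proves invertibility.

Now let $v>0$. The function (B.2) has four real zeros, so $(\alpha_0,\alpha_1)\ne0$. Its third derivative has a zero, so $\alpha_0$ and $\alpha_1$ have the same sign. Its second derivative has a zero, so this sign is negative. Thus $\psi(r)\to\alpha_0<0$ as $r\to\infty$.

It follows that $\psi(r)\prod_j(r_j-r)\ge0$ on $(0,\infty)$. By (B.3),

$$
J_\psi^{(4)}(a)=DJ_\psi'(a)<0.
$$

Finally, $J'_\psi$ has at most three zeros, so its triple zero at $a$ is the only one. Hence $J_\psi'$ is positive to the left of $a$ and negative to the right. ∎
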